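# LIPSCHITZ REGULARIZATION CORRECTS DIRTY LABELS UP TO THE MEMORIZATION THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Oberman and Calder conjectured that Lipschitz regularization corrects dirty labels. We determine when it does, up to logarithmic factors, for randomly corrupted binary labels on a manifold of dimension $m\ge4$. The results cover the square, cross-entropy and absolute losses. Every minimizer predicts the clean label at every point beyond an explicit distance from the other class. This holds for all Lipschitz constants up to the one at which memorization begins, far past the range of uniform convergence. A converse shows that the distance is sharp, because smaller classes are erased. Classes of unit size are recovered when only a fraction $n^{-2/m}$ of the $n$ labels is clean, whereas uniform convergence needs $n^{-1/m}$.

## 1 INTRODUCTION

Deep networks can fit random labels (Zhang et al., 2016). Oberman & Calder (2018) proposed that a penalty on the Lipschitz constant lets a model tell such labels from real ones. They proved that the regularized models converge, conjectured that the limit is closer to the clean labels, and left open how far the errors are corrected. We answer this question for the corruption used in the experiments of Zhang et al.

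*Problem* 1.1. [Correcting dirty labels] Each training label is kept with probability $\gamma$, and is otherwise replaced by a fair coin flip. A model with Lipschitz constant $L$ is fitted to $n$ such examples. For which $L$, $\gamma$ and $n$, and at which points, does it predict the clean label?

Let $m\ge4$ be the dimension of the data manifold. Put $\tau=\gamma$ for the square and cross-entropy losses, and $\tau=1$ for the absolute loss. Up to logarithmic factors, the answer is as follows. If $\gamma\ge n^{-1/2}$ and $L\le\tau n^{1/m}$, the model is correct at every point whose distance from the other class exceeds both $\tau/L$ and

$$r_*=\left(\frac{\tau}{\gamma L n^{1/m}}\right)^{1/2}.$$

A minority class of volume below $r_*^m$ is erased. For larger $L$, the model makes errors even if the clean label is constant.

The length $\tau/L$ is the distance an $L$-Lipschitz function needs to pass between confident predictions. The length $r_*$ is created by the noise and does not appear in the continuum problem.

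The Lipschitz constant of the clean data is therefore not the best choice under heavy noise. A constant $L$ of order one fails, for each of the three losses, once $\gamma\ll n^{-1/m}$. A constant just below $\tau n^{1/m}$ recovers classes of unit size down to $\gamma\approx n^{-2/m}$.

We now fix the setting.

**Definition 1.2.** Let $\mathcal M\subset X=[0,1]^d$ be a compact, connected, smooth manifold without boundary, of dimension $m\ge4$. Let $\rho$ be a probability measure on $\mathcal M$ whose density is bounded above and away from zero. The pairs $(x_i,y_i)$, $1\le i\le n$, are i.i.d., with $x_i\sim\rho$ and $y_i\in\{-1,1\}$. Write $f(x)=\mathbb E[y_i\mid x_i=x]$.

In Problem 1.1, $f=\gamma u_0$, where the clean label $u_0:\mathcal M\to\{-1,1\}$ is any measurable function. The classes may touch. We identify the two-class probability simplex with $Y=[-1,1]$ and study

$$\min_{u:X\to Y}\ \frac1n\sum_{i=1}^n\varphi(y_iu(x_i))+\lambda\max(\mathrm{Lip}(u)-L_0,0).\tag{1}$$

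### 1.1 RELATED WORK ON LIPSCHITZ REGULARIZATION

Generalization bounds for Lipschitz classifiers (von Luxburg & Bousquet, 2004; Gottlieb et al., 2014) rest on uniform convergence of the training loss, as does the dirty label result of Oberman & Calder. The uniform deviation has order $Ln^{-1/m}$, while predicting the clean labels gains only $\tau\gamma$. Such arguments stop at $L\approx\gamma\tau n^{1/m}$. To recover a class of radius $r$ they need $n\approx r^{-m}\gamma^{-m}$ examples. Our result needs $r^{-m}\gamma^{-m/2}$.

For Lipschitz least squares with fixed $L$, Schmidt-Hieber & Zamolodtchikov (2024) and Peng (2026) obtained uniform error bounds by local perturbations of the estimator. For $m\ge3$ the worst-case error has order $n^{-1/(2m)}$, both uniformly (Peng, 2026) and in $L^2$ (Wang, 2026). A bound of this size determines the predicted label only if $\gamma\gg n^{-1/(2m)}$. We also perturb the estimator, but by random barriers that are fitted to the noise. The tolerance of the absolute loss to label noise at the population level is known (Ghosh et al., 2017).

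### 1.2 RELATED WORK ON RANDOM MATCHING

Our barriers are dual potentials for matchings between positive and negative examples. Xu (2026, Theorem 2) showed that the expected cost of a random matching equals that of a semi-discrete transport problem with Dirichlet masses. Lemma A.5 is the form of this identity for dual variables. We include a proof and claim no novelty for it. It uses the tropical Cramer rule (Richter-Gebert et al., 2005) and a counting argument familiar from mixed subdivisions (Postnikov, 2009).

Dimension four is also critical for lattice surfaces in a random field (Dario et al., 2023) and for the fluctuations of the quadratic matching cost (Feng & Mordant, 2026; Feng, 2026). Feng estimates the response of a semi-discrete potential to moving one atom. Lemma A.6 is an estimate of this kind for the distance cost, with no assumption on the shape of the cells. It is related to the stability estimates of Delalande & Mérigot (2023). Our level set iterations follow Stampacchia (1965), and the passage from variance to concentration follows Gromov & Milman (1983).

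### 1.3 LIPSCHITZ CONSTANTS AND NETWORKS

**Definition 1.3.** An *$L$-minimizer* minimizes the training loss among maps $X\to Y$ that are $L$-Lipschitz for the Euclidean distance.

Every solution $u$ of (1) is an $L$-minimizer with $L=\max(L_0,\mathrm{Lip}(u))$. Our theorems hold simultaneously in $L$, so $\lambda$ and $L_0$ may depend on the data. If $\lambda L_0\ge\varphi(0)$, comparison with $(L_0/L)u$ shows that $L=L_0$. By McShane's extension theorem, competitors need only be defined on $\mathcal M$, or on the data.

The minimum is attained by a ReLU network. Let $e_{ij}$ be the unit vector from $x_i$ to $x_j$, with $e_{ii}=0$. The function $\min_i\,[u(x_i)+L\max_j\langle x-x_i,e_{ij}\rangle]$, clipped to $Y$, is $L$-Lipschitz, agrees with $u$ on the data, and uses $O(n^2)$ units. The results thus apply to every global minimizer over a network class containing these functions.

## 2 LIPSCHITZ REGULARIZATION AND LABEL CORRECTION

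### 2.1 LOSS FUNCTION ASSUMPTIONS

**Assumption 2.1** (Loss function). The loss is one of the following:

- the absolute loss $\varphi(t)=1-t$, which equals the hinge loss on $Y$;
- the square loss $\varphi(t)=(1-t)^2$;
- the cross-entropy loss $\varphi(t)=-\log\frac{1+t}2$.

We call the last two *strictly convex*. Given $\gamma$, set $\tau=\gamma$ for these, and $\tau=1$ for the absolute loss.

When the output is $t\in(-1,1)$, the pull of a positive label relative to a negative one is $R(t)=\varphi'(t)/\varphi'(-t)$. This equals $1$ for the absolute loss and $(1-t)/(1+t)$ for both strictly convex losses.

### 2.2 THE RESOLUTION OF THE MODEL

Set

$$\epsilon=n^{-1/m},\qquad r_*=\sqrt{\frac{\tau\epsilon}{\gamma L}}.\tag{2}$$

The following heuristic explains (2) and is not used in the proofs. The model spends its Lipschitz constant on spikes of width $\epsilon$ and height $L\epsilon$ that partly fit the noise. A background slope interferes with the spikes, and by symmetry the cost is quadratic in the slope. The noise therefore acts like the Tychonoff penalty $(\epsilon/L)\int|\nabla u|^2$. A bump of height $\tau$ and radius $r$ pays $\epsilon\tau^2/(Lr^2)$ per unit volume and gains $\gamma\tau$. These balance at $r=r_*$.

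Below, $B(z,r)$ is the part of $\mathcal M$ within Euclidean distance $r$ of $z$. Constants $C,c>0$ depend only on $\mathcal M$ and the bounds on $\rho$. We write $a\lesssim b$ for $a\le C(\log n)^Cb$. We set $\Lambda=(\log n)^\kappa$, where $\kappa$ is a sufficiently large constant.

An event holds *with overwhelming probability* (w.o.p.) if, for every $j$, it fails with probability at most $C_jn^{-j}$, uniformly in $f$, $\gamma$ and the other parameters. We may therefore intersect polynomially many such events and assume that $n$ is large.

### 2.3 CORRECTION RESULT

**Theorem 2.2** (Correction of dirty labels). *Let $\Lambda n^{-1/2}\le\gamma\le1$. For the strictly convex losses, assume $|f|\le2\gamma$. Then w.o.p. the following holds for every $0<L\le\tau n^{1/m}/\Lambda$, every $L$-minimizer $u_n$, every $z\in\mathcal M$ and both signs $s=\pm1$:*

$$sf\ge\gamma\ \text{ on }B\big(z,\Lambda\max(\tau/L,r_*)\big)\quad\Longrightarrow\quad s\,u_n(z)\ge\tau/40.$$

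The theorem covers Problem 1.1, and it allows the noise rate to vary with $x$. For the absolute loss, nothing is assumed about the labels outside the ball.

*Remark* 2.3. The theorem is false for $m\le3$. Take the absolute loss, $L=n^{1/m}/\Lambda$, $\gamma=n^{-1/4}$ and $r=\Lambda r_*$. The theorem would distinguish $f=\gamma\mathbf 1_{B(z,r)}$ from $-f$. But the relative entropy between the two samples is $O(nr^m\gamma^2)=O(\Lambda^{3m/2}\gamma^{2-m/2})$, which tends to zero.

The same method handles labels that become ambiguous near the decision boundary.

**Corollary 2.4.** *Fix $0<\beta\le1$, and suppose $|f(x)-f(x')|\le|x-x'|^\beta$. Set $\gamma=(\Lambda^3n^{-2/m})^{\beta/(2+\beta)}$ and $L=\tau n^{1/m}/\Lambda$. For each of the three losses, w.o.p. every $L$-minimizer has the sign of $f$ wherever $|f|\ge2\gamma$.*

Here the constants in the probability may depend on $\beta$. Under the margin condition $\rho(0<|f|\le t)=O(t^\alpha)$, the excess classification error is then $O(\gamma^{1+\alpha})$. For $m=4$ this is, up to logarithms, the rate $n^{-\beta(1+\alpha)/(2\beta+m)}$ of optimally tuned plug-in rules (Audibert & Tsybakov, 2007). With the absolute loss, one value of $L$ achieves it for all $\alpha$ and $\beta$.

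Both results follow from a maximum principle, proved in §A.1.

**Lemma 2.5.** *Let $-\frac12\le a\le\frac1{17}$, with $|a|\ge2n^{-1/2}\log n$. Put $R_a=1+|a|/4$ if $a<0$, and $R_a=1-16a$ if $a>0$. W.o.p. the following holds for all $L>0$, all $L$-minimizers $u$, all $z\in\mathcal M$, all $0\le A\le L/2$, and all $t\in(-1,1)$ with $R(t)\le R_a$. If $u(x)\le t+A|x-z|$ at every $x\in\mathcal M$ with $f(x)>a$, then*

$$u(z)-t\lesssim\epsilon L+\frac{\epsilon A^2}{L|a|}.\tag{3}$$

*Proof of Theorem 2.2.* By symmetry take $s=-1$. We first claim that $u_n\le34\tau$ on $\mathcal M$. This is trivial unless the loss is strictly convex and $\gamma<1/34$. In that case apply Lemma 2.5 with $a=2\gamma$, $t=32\gamma$ and $A=0$. The set $\{f>a\}$ is empty, $R(t)\le1-t=R_a$, and $\epsilon L\le\gamma/\Lambda$. The claim follows.

Let $r=\Lambda\max(\tau/L,r_*)$. Apply the lemma with

$$a=-\gamma/2,\qquad t=-\tau/20,\qquad A=35\tau/r.$$

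We have $A\le L/2$ and $R(t)\le1+\gamma/8=R_a$. If $f(x)>a$, then $|x-z|\ge r$, so $t+A|x-z|\ge34\tau\ge u_n(x)$. The right side of (3) is at most $\tau/\Lambda+C\tau/\Lambda^2$. For large $\kappa$ this gives $u_n(z)\le-\tau/40$. $\square$

*Proof of Corollary 2.4.* Let $r=\gamma^{1/\beta}$. Then $r=\Lambda r_*\ge\Lambda\tau/L$, so for the absolute loss Theorem 2.2 applies directly.

For a strictly convex loss, set $A=160\gamma/r\le L/2$. For $|a|\ge\gamma/2$, the right side of (3) is at most $C\gamma/\Lambda$. Also,

$$160|x-z|^\beta\le A|x-z|\quad\text{whenever }|x-z|\ge r.$$

We show by descending induction on $b\in\{\gamma,2\gamma,4\gamma,\dots\}$ that $u_n\le40b$ on $\{f\le b\}$. This is trivial for $b\ge1/40$. For smaller $b$, let $f(z)\le b$ and $f(x)>2b$. Then $|x-z|^\beta>b$, and the induction hypothesis gives

$$u_n(x)\le80f(x)\le160|x-z|^\beta\le A|x-z|.$$

Lemma 2.5 with $a=2b$ and $t=32b$ yields $u_n(z)\le40b$.

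Now let $f(z)\le-2\gamma$. If $f(x)>-\gamma/2$, then $|x-z|\ge r$ and

$$u_n(x)\le80\max(f(x),\gamma)\le80|x-z|^\beta\le-\gamma/20+A|x-z|.$$

The lemma with $a=-\gamma/2$ and $t=-\gamma/20$ gives $u_n(z)<0$. The other sign is symmetric. $\square$

### 2.4 ERASURE AND MEMORIZATION

The next theorem shows that the length $r_*$ and the upper limit on $L$ are both sharp. Its proof is in §A.1.

**Theorem 2.6** (Converse). *Let $f=\gamma u_0$ with $\Lambda n^{-1/2}\le\gamma\le1/4$, and let $\Omega=\{u_0=1\}$. W.o.p. the following hold for all $L>0$ and all $L$-minimizers $u_n$.*

*(i) If $L\le\tau n^{1/m}/\Lambda$ and $\rho(\Omega)\le\min(1/8,(r_*/\Lambda)^m)$, then $u_n\le-\tau/40$ on all of $\mathcal M$.*

*(ii) If $L\ge C\tau n^{1/m}$ and $\Omega$ is empty, then $u_n$ is positive at some training point.*

*Remark* 2.7. We do not determine the logarithmic factors, or the behavior for $L$ between $\tau n^{1/m}/\Lambda$ and $C\tau n^{1/m}$. The labels are binary and are corrupted independently. The theorems confirm the scaling predicted in §2.2, but they do not prove convergence to a Tychonoff problem.

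## A PROOFS

### A.1 PROOFS FOR DIRTY LABELS

We reduce Lemma 2.5 and Theorem 2.6 to the existence of barriers. From now on all functions are defined on $\mathcal M$.

**Definition A.1.** A *barrier* for signs $\sigma_1,\dots,\sigma_n$ is a 1-Lipschitz function $v$ for which there is an injection $\pi:\{i:\sigma_i=1\}\to\{i:\sigma_i=-1\}$ with $v(x_i)-v(x_{\pi(i)})=|x_i-x_{\pi(i)}|$.

Adding a constant preserves barriers. If $u$ is 1-Lipschitz, then $u-v$ is no larger at $x_i$ than at $x_{\pi(i)}$. Hence

$$\sum_i\sigma_i\,(u-v)_+(x_i)\le0.\tag{4}$$

**Proposition A.2.** *Let $(x_i,\sigma_i)$ be i.i.d. with $x_i\sim\rho$. Put $h(x)=\mathbb E[\sigma_i\mid x_i=x]$, and let $n^{-1/2}\log n\le\delta\le1/2$.*

*(a) If $h\equiv-\delta$ and $\psi$ is a fixed $p$-Lipschitz function with $p\le1/2$, then w.o.p. there is a barrier with*
$$0\le v-\psi\lesssim\epsilon(1+p^2/\delta).$$

*(b) If $|h|\le1/2$ and $\int h\,d\rho\le-\delta$, then w.o.p. there is a barrier with*
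$$0\le v\lesssim\epsilon+\epsilon^{-1}\inf_{b\in\mathbb R}\|h-b\|_{L^{m/2}(\rho)}.$$

The proposition is proved in §§A.2–A.5. To apply it we need two deterministic lemmas.

**Lemma A.3.** *Let $u$ be an $L$-minimizer and $t\in(-1,1)$. Let $v\ge t/L$ be 1-Lipschitz, and put $w=(u/L-v)_+$. Then*
$$\sum_{y_i=-1}w(x_i)\le R(t)\sum_{y_i=1}w(x_i).$$

*Proof.* The function $u-Lw=\min(u,Lv)$ is a competitor, and it is at least $t$ wherever $w>0$. By convexity, passing to it raises the loss at a positive example by at most $|\varphi'(t)|Lw(x_i)$. It lowers the loss at a negative example by at least $|\varphi'(-t)|Lw(x_i)$. The total change is nonnegative. $\square$

A matching gives both labels the same weight, while a strictly convex loss does not. The next lemma overcomes this by averaging over many matchings.

**Lemma A.4.** *Let $u$ be 1-Lipschitz, and let $R>0$. Suppose that for every 1-Lipschitz $v\ge\psi$,*

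$$\sum_{\sigma_i=-1}(u-v)_+(x_i)\le R\sum_{\sigma_i=1}(u-v)_+(x_i).\tag{5}$$

*Assume one of the following:*

*(I) $Q=\{i:\sigma_i=-1\}$ and $R\le1+1/K$;*

*(II) $Q=\{i:\sigma_i=1\}$ and $R\le1-4/K$.*

*Partition $Q$ into $Q_1,\dots,Q_K$, and let $\sigma^j$ be $\sigma$ with the signs in $Q_j$ reversed. If each $\sigma^j$ has a barrier with $\psi\le v_j\le\psi+H$, then $(u-\psi)(x_i)\le CH\log n$ for all $i\in Q$.*

*Proof.* For $s\ge0$ let $\Sigma(s)=\sum_{i\in Q}(u-\psi-s)_+(x_i)$. Fix $j$ and put $w=(u-v_j-s)_+$, so that

$$(u-\psi-s-H)_+\le w\le(u-\psi-s)_+.$$

Let $W_+$, $W_-$ and $W_j$ be the sums of $w(x_i)$ over $\{\sigma_i=1\}$, $\{\sigma_i=-1\}$ and $Q_j$. In case (I), inequalities (4) and (5) give

$$2W_j\le W_--W_+\le W_-/K.$$

In case (II), they give

$$4W_+/K\le W_+-W_-\le2W_j.$$

In either case, insert the two bounds on $w$ and sum over $j$. The result is $\Sigma(s+H)\le\Sigma(s)/2$.

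Let $M=\max_{i\in Q}(u-\psi)_+(x_i)$ and $l=\lceil\log_2(2n)\rceil$. Then $M-lH\le\Sigma(lH)\le2^{-l}nM\le M/2$. $\square$

*Proof of Lemma 2.5.* Generate the labels from independent uniform variables $\omega_i\in[0,1]$, with $y_i=1$ exactly when $\omega_i\le(1+f(x_i))/2$. Set $\sigma_i=1$ exactly when $\omega_i\le(1+a)/2$. Then $y_i\le\sigma_i$ whenever $f(x_i)\le a$. Partition $Q$ by independent uniform colors in $\{1,\dots,K\}$, as follows.

- If $a<0$, use case (I) with $K=\lceil3/|a|\rceil$. Then $R_a\le1+1/K$, and $\sigma^j_i$ has mean $a+(1-a)/K\in[a,a/2]$.
- If $a>0$, use case (II) with $K=\lfloor1/(2a)\rfloor$. Then $R_a\le1-4/K$, and $\sigma^j_i$ has mean $a-(1+a)/K\in[-4a,-a]$.

These signs are independent of the points. W.o.p., Proposition A.2(a) holds for every $\sigma^j$ and every cone $p|\cdot-z'|$, where $z'$ lies in a fixed $\epsilon$-net and $p\in\{2^{-l}:1\le l\le\lceil\log_2n\rceil\}$. W.o.p., every point of $\mathcal M$ also lies within $\epsilon\log n$ of some $x_i$ with $i\in Q$.

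Given $L,u,z,A,t$, choose $z'$ within $\epsilon$ of $z$, and the smallest listed $p\ge A/L$. Set $\psi=t/L+\epsilon+p|\cdot-z'|$. Then $L\psi\ge t+A|\cdot-z|$. For $v\ge\psi$, the function $(u/L-v)_+$ therefore vanishes on $\{f>a\}$. By Lemma A.3 and the coupling, $u/L$ satisfies (5) with $R=R_a$.

Apply Lemma A.4 at a point of $Q$ near $z$. It gives $u(z)/L-t/L\lesssim\epsilon(1+p^2/|a|)$. Since $p\le2A/L+1/n$, this is (3). $\square$

*Proof of Theorem 2.6.* (i) We may assume $\rho(\Omega)\le1/8$. Use case (I) of Lemma A.4 with $\sigma=y$, $K=\lceil5/\gamma\rceil$ and random colors. The signs $\sigma^j$ have conditional mean $h=f+(1-f)/K$. Thus $|h|\le1/2$ and $\int h\,d\rho\le-\gamma/2$. Moreover, $h$ differs from a constant by at most $2\gamma\mathbf 1_\Omega$. Proposition A.2(b) gives barriers of oscillation

$$H\lesssim\epsilon+\gamma\rho(\Omega)^{2/m}/\epsilon.$$

Take $t=-\tau/20$ and $\psi\equiv t/L$. Then $R(t)\le1+\gamma/8\le1+1/K$. Lemmas A.3 and A.4, with the covering property of $Q$ used above, give

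$$u_n-t\lesssim L\epsilon+L\gamma\rho(\Omega)^{2/m}/\epsilon\le\tau/\Lambda+\tau/\Lambda^2.$$

(ii) Let $I$ be the set of positive examples with no other training point within distance $\epsilon$. Its expected size is at least $cn$. Changing one example changes $|I|$ by at most $C$, because the points of $I$ are $\epsilon$-separated. By the bounded differences inequality, w.o.p. $|I|\ge cn$ and $-\sum_iy_i\le2\gamma n$.

Suppose that all the values $u_i=u_n(x_i)$ are nonpositive. If $L\epsilon\ge2$, we can raise the value at a point of $I$ to $1$ and lower the loss, a contradiction. This settles the absolute loss.

Now let the loss be strictly convex and $L\epsilon<2$. Adding a small positive constant to all the $u_i$ is admissible, so

$$\sum_{y_i=1}|\varphi'(-|u_i|)|\le\sum_{y_i=-1}|\varphi'(|u_i|)|.$$

After division by $|\varphi'(0)|$, the terms on the left are at least $1+|u_i|$, and those on the right are at most $1-|u_i|/2$. Hence $\sum_i|u_i|\le4\gamma n$. By convexity the training loss is at least $\varphi(0)-C\gamma$.

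The competitor equal to $L\epsilon/2$ on $I$ and to $0$ at the other training points has loss at most $\varphi(0)-cL\epsilon$. This is a contradiction when $L\epsilon/\gamma$ exceeds a large constant. $\square$

### A.2 FROM MATCHING TO SEMI-DISCRETE TRANSPORT

Let $c_0,\dots,c_N$ be bounded measurable functions, and let $\xi_1,\dots,\xi_N$ be i.i.d. with law $\mu$. Define

$$g_j=\max_\pi\sum_{l\ne j}c_l(\xi_{\pi(l)}),\qquad U=\max_j\,(g_j+c_j),\tag{6}$$

where $\pi$ ranges over bijections from $\{0,\dots,N\}\setminus\{j\}$ to $\{1,\dots,N\}$. *Cell* $j$ is the set $\{g_j+c_j=U\}$.

**Lemma A.5.** *(i) If $\pi$ attains $g_j$, then $\xi_{\pi(l)}$ lies in cell $l$ for every $l\ne j$.*

*(ii) The vector $g$ can be coupled with a uniform random point $V$ of the probability simplex so that $g$ minimizes*
$$g'\mapsto\int\max_j(g'_j+c_j)\,d\mu-V\cdot g'.$$

*Proof.* (i) Let $i=\pi(l)$ and fix an index $l'$. Superpose $\pi$ and a bijection attaining $g_{l'}$. Replace the edge $(l,i)$ by $(l',i)$, and join a dummy point to $j$ and $l$. The result is a 2-regular bipartite multigraph, so it splits into two perfect matchings. Therefore

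$$g_j+g_{l'}-c_l(\xi_i)+c_{l'}(\xi_i)\le g_j+g_l,$$

which is the claim.

(ii) Let $S$ be a nonempty proper set of indices. By (i) with $j\notin S$, at least $|S|$ of the $\xi_i$ lie in a cell of $S$. By (i) with $j\in S$, at most $|S|-1$ of them lie only in cells of $S$. Taking $|S|=1$ shows that each $\xi_i$ lies in at least two cells.

Suppose first that $c_j-c_l$ has an atomless law for all $j\ne l$. The cells then overlap in null sets. Let $V_j$ be their masses. Then $g$ has the minimizing property, by the first order condition. It remains to find the law of $V$.

Draw $N+M$ i.i.d. points. Each $N$-element subset $I$ defines a vector $g^I$ by (6). Almost surely each of the other $M$ points lies in exactly one cell of $g^I$. Let $b^I$ be the vector of their counts.

We claim that $I\mapsto b^I$ is injective. Suppose $I\ne J$ and $b^I=b^J=b$. A point of $I\setminus J$ lies in two cells of $g^I$ but in only one cell of $g^J$. So $g^I-g^J$ is not constant. Let $S$ be the set of indices where it is largest. A point in a $g^J$-cell of $S$ has all its $g^I$-cells in $S$. There are at least $\sum_Sb_j+|S|$ points of the first kind and at most $\sum_Sb_j+|S|-1$ of the second, a contradiction.

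There are $\binom{N+M}N$ subsets and equally many count vectors. By exchangeability, $b^{\{1,\dots,N\}}$ is uniform on the count vectors. As $M\to\infty$, $b^{\{1,\dots,N\}}/M$ tends to $V$. Hence $V$ is uniform on the simplex.

In general, attach to each sample point an independent uniform $\theta\in[0,1]^{N+1}$, and replace $c_j$ by $c_j+\eta\theta_j$. The previous case gives a uniform $V^\eta$ for which the unperturbed $g$ minimizes the unperturbed functional up to $O(N\eta)$. Any weak limit of the law of $(g,V^\eta)$ as $\eta\to0$ is the required coupling. $\square$

### A.3 STABILITY OF POTENTIALS

Let $\mathcal P$ be the set of probability measures $\mu$ with $\rho/3\le\mu\le3\rho$. Call a finite set $Z=\{z_j\}\subset\mathcal M$ *spread* if each ball of radius $\epsilon$ contains at most $2\log^2n$ of its points. By Chernoff's bound, a sample of at most $n+1$ points from a measure in $\mathcal P$ is spread w.o.p., even after adding any two points.

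Let $\mu\in\mathcal P$, and let $\zeta$ be a probability measure on $Z$. A *potential* for $(\mu,\zeta)$ is a 1-Lipschitz $U$ maximizing $\int U\,d(\zeta-\mu)$. The maximum is the Wasserstein distance $W_1(\mu,\zeta)$. Since $\mu$ has full support,

$$U(x)=\max_j\,\big(U(z_j)-|x-z_j|\big).$$

An index attaining such a maximum is *active* at $x$. By Kantorovich–Rubinstein duality, some coupling of $\mu$ and $\zeta$ is carried by pairs $(x,z_j)$ with $j$ active at $x$.

If $c_j=-|\cdot-z_j|$ in Lemma A.5, then the function $U$ in (6) is a potential for $(\mu,\sum_jV_j\delta_{z_j})$. To see this, compare $g$ with $g'_j=u(z_j)$ for any 1-Lipschitz $u$.

**Lemma A.6.** *Let $Z$ be spread, and put $q=m/(m-2)$. Let $\zeta,\zeta'$ be probability measures on $Z$ that differ by at most $1/n$ on every set. Let $U,U'$ be potentials for $(\mu,\zeta)$ and $(\mu,\zeta')$. After adding a constant to $U'$, the difference $w=U'-U$ satisfies*

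$$\|w\|_\infty\lesssim\epsilon,\qquad\int|w|^q\,d(\mu+\zeta)\lesssim\epsilon^q/n.$$

*Proof.* Choose the constant so that $0$ is a median of $w$ under $\zeta$. We bound $w_+$. Exchanging the two problems bounds the negative part in the same way. Write

$$w_j=w(z_j),\qquad\Phi(t)=\zeta(w>t)+1/n,\qquad a_j(s,x)=U(z_j)+sw_j-|x-z_j|.$$

*Step 1: the mass crossing a level.* As $s$ increases, the slope $w_j$ of an index active in $\max_ja_j(s,x)$ can only increase. Let $\underline w(x)$ be the largest active slope at $s=0$, and $\overline w(x)$ the smallest at $s=1$. Then $w(x)$ lies in $[\underline w(x),\overline w(x)]$, and so does every slope active at some $0<s<1$. The two couplings give

$$\zeta(w>t)\le\mu(\underline w>t)\le\mu(\overline w>t)\le\zeta'(w>t)\le\Phi(t).\tag{7}$$

Fix $t>0$, and let $T(b)=\min((b-t)_+,t)$. Integrating (7) over the levels between $t$ and $2t$ gives

$$\int\big(T(\overline w)-T(\underline w)\big)\,d\mu\le t/n.\tag{8}$$

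*Step 2: an energy estimate.* Let $W=\vartheta^{-1}\log\sum_je^{\vartheta a_j}$, where $\vartheta>0$. Dots denote derivatives in $s$, and $\nabla,\Delta$ act on $\mathcal M$. Taking moments with weights proportional to $e^{\vartheta a_j}$,

$$\ddot W=\vartheta\,\mathrm{Var}(w_j),\qquad\nabla\dot W=\vartheta\,\mathrm{Cov}(w_j,\nabla a_j),\qquad\Delta W=\vartheta\,\mathrm{tr}\,\mathrm{Cov}(\nabla a_j)+\langle\Delta a_j\rangle.$$

We have $|\nabla W|\le1$ and $\Delta a_j\ge-C/|x-z_j|$. With $d_Z(x)=\mathrm{dist}(x,Z)$, the Cauchy–Schwarz inequality gives

$$|\nabla\dot W|^2\le\ddot W\,(\Delta W+C/d_Z),$$

and both factors are nonnegative. Put $\chi=T(\dot W)^2$. Define the volume integrals

$$I_0=\int\chi,\qquad I_1=\int|\nabla\chi|,\qquad D=\int T'(\dot W)\ddot W.$$

Since $W(s,\cdot)$ has integrable second derivatives, we may integrate by parts:

$$I_1^2\le4D\int\chi\,(\Delta W+C/d_Z)\le4D\Big(I_1+C\int\chi/d_Z\Big).$$

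The $L^1$ Hardy inequality, applied in a chart with a cutoff, gives

$$\int_{B(z,\epsilon)}\frac{\chi}{|x-z|}\le C\int_{B(z,2\epsilon)}\big(|\nabla\chi|+\chi/\epsilon\big).$$

Sum this over the spread set $Z$, and use $d_Z\ge\epsilon$ elsewhere. We get $I_1^2\le K_nD(I_1+I_0/\epsilon)$ with $K_n=C\log^2n$. Thus for every $r\ge\epsilon$,

$$I_1\le K_nD+(K_nDI_0/\epsilon)^{1/2}\le2K_nDr/\epsilon+I_0/r.\tag{9}$$

Let $E=\{\overline w>t\}$. By (7), $\mu(E)\le\Phi(t)\le3/4$. The Sobolev–Poincaré inequality on the connected manifold $\mathcal M$ gives $\|\chi\|_{m/(m-1)}\le C(I_1+\int_{E^c}\chi)$. By Hölder's inequality,

$$I_0\le C\Phi(t)^{1/m}I_1+C\int_{E^c}\chi.$$

Take $r$ in (9) to be a large constant times $\Phi(t)^{1/m}$, and absorb $I_0$:

$$I_0\le CK_n\Phi(t)^{2/m}D/\epsilon+C\int_{E^c}\chi.$$

Integrate over $s\in[\frac14,\frac34]$ and let $\vartheta\to\infty$. Then $\dot W$ converges to the average of the active slopes, which lies in $[\underline w,\overline w]$. The last term tends to zero. The limit of $\int D\,ds$ is at most $Ct/n$, by (8). The limit of $\int I_0\,ds$ is at least $ct^2\mu(\underline w>2t)$. Using (7), we obtain

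$$\Phi(2t)\le\frac1n+\frac{CK_n\Phi(t)^{2/m}}{n\epsilon t}.\tag{10}$$

*Step 3: iteration.* Let $b$ be the supremum over $t>0$ of $n\Phi(t)/(1+(K_n\epsilon/t)^q)$, which is finite. Since $n^{-2/m}=\epsilon^2$ and $1/q+2/m=1$, inequality (10) gives $b\le1+Cb^{2/m}$. Hence $b\le C$, that is,

$$\Phi(t)\le\frac Cn\big(1+(K_n\epsilon/t)^q\big).$$

In particular $\mu(w>K_n\epsilon)\le C/n$. As $w$ is 2-Lipschitz, this forces $w\le CK_n\epsilon$ everywhere. Finally,

$$\int w_+^q\,d(\mu+\zeta)\le2\int_0^{CK_n\epsilon}qt^{q-1}\min(1,\Phi(t))\,dt\lesssim\epsilon^q/n.\qquad\square$$

### A.4 FLATNESS FOR RANDOM LABELS

**Proposition A.7.** *Let $\mu,\nu\in\mathcal P$ and $n/8\le k\le n$. Let $\zeta=\sum_{j=0}^kV_j\delta_{z_j}$, where the $z_j$ are i.i.d. with law $\nu$, and $V$ is independent and uniform on the simplex. W.o.p. every potential $U$ for $(\mu,\zeta)$ satisfies*

$$\mathrm{osc}\,U\lesssim\epsilon+\epsilon^{-1}\|\mu-\nu\|_{m/2},$$

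*where the norm is that of the difference of the densities.*

*Proof. Step 1: reduction to $\mu=\nu$.* For $z,z'\in\mathcal M$, put

$$\zeta_z=(1-\tfrac1n)\zeta+\tfrac1n\delta_z,\qquad F=n\big(W_1(\mu,\zeta_z)-W_1(\mu,\zeta_{z'})\big).$$

Let $U_z$ be a potential for $(\mu,\zeta_z)$, and let $w=U_z-U_{z'}$. Testing each problem with the other's potential gives

$$U_{z'}(z)-U_{z'}(z')\le F\le U_z(z)-U_z(z').$$

When the points are spread, Lemma A.6 therefore shows that every potential $U$ for $(\mu,\zeta)$ satisfies

$$|U(z)-U(z')-F|\lesssim\epsilon.\tag{11}$$

Now move the first measure along the segment from $\nu$ to $\mu$. Since $W_1$ is a maximum of linear functionals, $F$ is Lipschitz along the segment, with derivative $n\int w\,d(\nu-\mu)$ almost everywhere. The exponents $q$ and $m/2$ are conjugate. By Lemma A.6, the size of this derivative is

$$\lesssim n\,\epsilon\,n^{-1/q}\|\mu-\nu\|_{m/2}=\epsilon^{-1}\|\mu-\nu\|_{m/2}.$$

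By (11) at both ends of the segment, it suffices to treat $\mu=\nu$.

*Step 2: concentration.* Write $V_j=E_j/S$, where the $E_j$ are independent standard exponentials with sum $S$. Almost everywhere,

$$\partial_{E_j}F=\frac{n-1}S\Big(w(z_j)-\int w\,d\zeta\Big).$$

Since $m\ge4$, we have $q\le2$. Lemma A.6 then gives $\|w\|_\infty\lesssim\epsilon$ and $\int w^2d\zeta\lesssim\epsilon^2/n$, after adding a constant to $w$. When the points are spread and $S\ge n/16$, it follows that

$$\Gamma:=\sum_j(E_j+1/n)(\partial_{E_j}F)^2\lesssim\epsilon^2.$$

This event holds w.o.p., and always $\Gamma\le Cn^2(S+2)/S^2$. So its complement contributes less than any power of $1/n$ to $\mathbb E\Gamma$.

For a standard exponential $E$ and a Lipschitz function $\phi$,

$$\mathbb E(\phi(E)-\phi(0))^2\le C\log n\ \mathbb E\big[(E+1/n)\phi'(E)^2\big].\tag{12}$$

Indeed, by Cauchy–Schwarz,

$$(\phi(E)-\phi(0))^2\le C\log n\ e^{E/2}\int_0^E(s+1/n)e^{-s/2}\phi'(s)^2\,ds,$$

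and (12) follows by Fubini's theorem.

Let $b$ be at least a median of $F$, and put $G=\min((F-b)_+/\eta,1)$. Setting $E_j=0$ removes all dependence on $(z_j,E_j)$. The Efron–Stein inequality and (12) give

$$\tfrac12\mathbb P(F>b+\eta)\le\mathrm{Var}\,G\le C\eta^{-2}\log n\ \mathbb E[\Gamma\mathbf 1_{F>b}].$$

For a suitable $\epsilon\le\eta\lesssim\epsilon$, this says $\mathbb P(F>b+\eta)\le\frac12\mathbb P(F>b)$, up to a term smaller than any power of $1/n$. Iterate $\lceil\log^2n\rceil$ times, and do the same for $-F$. W.o.p. the distance from $F$ to its median is $\lesssim\epsilon$.

Fix $z'$, and let $z$ range over a maximal $\epsilon$-separated set. Let $\bar U$ equal the median of $F$ on the Voronoi cell of each such $z$. The function $\bar U$ is deterministic. By (11), there is $H\lesssim\epsilon$ such that w.o.p. every potential for $(\nu,\zeta)$ satisfies

$$\mathrm{osc}(U-\bar U)\le H.\tag{13}$$

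*Step 3: $\bar U$ is nearly constant.* We use the symmetry between the two labels. Let $z_0,\dots,z_k,\xi_1,\dots,\xi_k$ be i.i.d. with law $\nu$. Let $g$ and $U$ be given by (6) with $c_j=-|\cdot-z_j|$. Define $U'$ in the same way after exchanging $(z_1,\dots,z_k)$ and $(\xi_1,\dots,\xi_k)$, keeping $z_0$. By Lemma A.5(ii), w.o.p. both $U$ and $U'$ satisfy (13).

We have $-|\xi-z|\le U'(z)-U'(\xi)$ for all $z,\xi$. By Lemma A.5(i), equality holds along a perfect matching of $z_1,\dots,z_k$ with $\xi_1,\dots,\xi_k$. Hence

$$g_j\le\sum_{l\ne j}U'(z_l)-\sum_lU'(\xi_l),\quad\text{with equality for }j=0.$$

Thus $g_j+U'(z_j)\le g_0+U'(z_0)$ for all $j$. For every $x$,

$$U(x)+U'(x)\le\max_j\big(g_j+U'(z_j)\big)\le U(z_0)+U'(z_0).$$

So $U+U'$ attains its maximum at the random point $z_0$. By (13), w.o.p. $\bar U(z_0)\ge\max\bar U-H$. But $z_0$ falls in each Voronoi cell with probability at least $c/n$. Therefore $\mathrm{osc}\,\bar U\le H$, and (13) completes the proof. $\square$

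### A.5 CONSTRUCTION OF THE BARRIERS

*Proof of Proposition A.2.* Condition on the signs. Let $z_1,\dots,z_k$ be the positive points, and let $N=n-k$. By Hoeffding's inequality, w.o.p. $k\ge n/8+1$ and $N-k\ge\delta n/2$. The positive and negative points are independent i.i.d. samples from measures $\nu\propto(1+h)\rho$ and $\mu\propto(1-h)\rho$, both in $\mathcal P$.

*Part (b).* Add an independent point $z_0\sim\nu$. Apply (6) to the cones $-|\cdot-z_j|$ and the first $k$ negative points. By Lemma A.5(i) with $j=0$, the function $U$ is a barrier. Lemma A.5(ii) and Proposition A.7 bound its oscillation. Since $\|\mu-\nu\|_{m/2}\le C\inf_b\|h-b\|_{L^{m/2}(\rho)}$, we may take $v=U-\min U$.

*Part (a).* Here $\mu=\nu=\rho$. If $p<\epsilon$, replace $\psi$ by its maximum, at a cost of $C\epsilon$. We may thus assume that $p=0$ or $p\ge\epsilon$.

*Step 1: the barrier.* Apply (6) to all $N$ negative points. As functions take the $k$ cones and $N-k+1$ copies of $\psi$, one of which has index $0$. By symmetry the copies have equal values of $g_j$. Subtracting this value from $g$ gives

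$$v=\max\Big(\psi,\ \max_{1\le j\le k}\big(g_j-|\cdot-z_j|\big)\Big).$$

By Lemma A.5(i), $v$ is a barrier. It remains to bound $v-\psi$.

In the coupling of Lemma A.5(ii), let $\theta$ be the total weight of the copies. It has the law $\mathrm{Beta}(N-k+1,k)$, so w.o.p. $\theta\ge\delta/4$. The other weights form a measure $(1-\theta)\zeta$, with $\zeta$ as in Proposition A.7. Comparing $g$ with $g'_j=u(z_j)$, extended by zero on the copies, shows that

$$v\ \text{ minimizes }\ \int u\,d\rho-(1-\theta)\int u\,d\zeta\quad\text{among 1-Lipschitz }u\ge\psi.\tag{14}$$

W.o.p. the points $z_j$ are spread, and there is a potential $U$ for $(\rho,\zeta)$ with $0\le U\le H$, where $\epsilon\le H\lesssim\epsilon$. We work on this event.

*Step 2: tilting $U$ has quadratic cost.* Put $a_j(x)=U(z_j)-|x-z_j|$, and define

$$U_\pm=\max_j\big(a_j\pm\psi(z_j)\big),\qquad G=U_++U_--2U.$$

An index active for $U$ at $x$ has $|x-z_j|\le H$. Using it in both maxima gives $G\ge0$ and $U_\pm\ge\pm\psi-H/2$. For every $j$,

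$$a_j(x)\pm\psi(z_j)\le H\pm\psi(x)-|x-z_j|/2.$$

Hence $|U_+-\psi|\le H$, and indices active for $U_\pm$ at $x$ have $|x-z_j|\le3H$. If $i$ is active for $U_+$ and $j$ for $U_-$, then $U\ge\max(a_i,a_j)$ gives

$$G(x)\le p\,d_{ij}-|a_i(x)-a_j(x)|,\qquad d_{ij}=|z_i-z_j|.\tag{15}$$

We bound the volume on which the right side is positive. First work in $\mathbb R^m$. Suppose that $|x-z_j|-|x-z_i|$ lies in an interval of length $\eta$. On the sphere $|x-z_i|=r\le3H$, the cosine of the angle between $x-z_i$ and $z_j-z_i$ then lies in an interval of length $CH\eta/(rd_{ij})$. This cosine has bounded density because $m\ge3$. Integrating over $r$ gives volume at most $CH^m\eta/d_{ij}$.

On $\mathcal M$, project $B(z_i,6H)$ onto the tangent space at $z_i$. This changes distances by a factor $1+O(H^2)$. The same bound therefore applies with $\eta=2pd_{ij}+CH^3$.

If $p=0$, then $G=0$. Otherwise $H^2\le\epsilon\le p$, and by (15) each pair $(i,j)$ contributes at most $Cp^2H^{m+1}$ to $\int G\,d\rho$. Since the points are spread, the number of pairs that contribute in a ball of radius $H$ is $\lesssim1$. By Fubini's theorem, every measurable set $E$, with $H$-neighborhood $E^H$, satisfies

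$$\int_EG\,d\rho\le G_0\,\rho(E^H),\qquad G_0\lesssim p^2\epsilon.\tag{16}$$

*Step 3: comparison.* Let $e=v-U_+$, which is 2-Lipschitz. Fix $s\ge H$ and put $w=(e-s)_+$. The function $v-w=\min(v,U_++s)$ is admissible in (14), so

$$\int w\,d\rho\le(1-\theta)\int w\,d\zeta.\tag{17}$$

Set $\tilde U=\max_j(a_j+w(z_j)/2)$. The function

$$U+\tfrac12(w+G)=\tfrac12\big(\max(v-s,U_+)+U_-\big)$$

is 1-Lipschitz, and is at least $U(z_j)+w(z_j)/2$ at each $z_j$. It therefore dominates $\tilde U$.

If $\tilde U(x)>U(x)$, then some $j$ has $w(z_j)>0$ and $w(z_j)/2>|x-z_j|-H$. In that case

$$e(x)\ge s+w(z_j)-2|x-z_j|>s-2H.$$

So with $E=\{e>s-2H\}$, we have $\tilde U-U\le\frac12(w+G\mathbf 1_E)$ everywhere. At the points $z_j$ we have $\tilde U-U\ge w/2$. Since $U$ is a potential, $\int(\tilde U-U)\,d\zeta\le\int(\tilde U-U)\,d\rho$. Consequently

$$\int w\,d\zeta\le\int w\,d\rho+\int_EG\,d\rho.$$

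Combining this with (16) and (17) gives

$$\theta\int(e-s)_+\,d\rho\le G_0\,\rho(e>s-4H)\qquad\text{for all }s\ge H.$$

With $b=H+2G_0/\theta$, it follows that $\rho(e>s+b)\le\frac12\rho(e>s-4H)$. After $C\log n$ steps, the superlevel set has less mass than any ball of radius $\epsilon$. As $e$ is 2-Lipschitz, we conclude that $\max e\le C\log n\,(H+G_0/\theta)$. Finally,

$$v-\psi\le e+H\lesssim\epsilon(1+p^2/\delta).\qquad\square$$
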